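# Spare Hidden States and the Limits of Unbiased Variance Reduction for Gradient Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Baselines and critics are the two standard ways to lower the variance of a policy gradient estimate. A baseline is unbiased in every environment, whereas a critic relies on knowledge of the state. We ask how much variance any method can remove if it must stay unbiased for all finite partially observable Markov decision processes (POMDPs) within a given budget of hidden states. The policy is known and reactive, and gives every action positive probability.

For independent finite-horizon episodes, with a budget for each time and observation, we find the answer at every POMDP. We prove a lower bound for every sample size, and construct one unbiased estimate that attains it asymptotically throughout the class. The answer depends on the budget only through the places where it equals the rank of the process. If every interior budget is too large, even by one, no unbiased estimate improves on REINFORCE with its best generalized baseline. Exact budgets can allow a further gain proportional to the horizon.

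For GPOMDP on one stationary sample path of a $k$-state POMDP, we show that $O(\ln k)$ spare states make generalized baselines asymptotically optimal to within any fixed tolerance, for fixed discount factor and mixing time. When the true process is fully observed, allowing for one hidden bit removes the tolerance.

**Keywords:** reinforcement learning, policy gradient, control variate, hidden state, GPOMDP

## 1. Introduction

A policy gradient method improves a controller by estimating, from experience, how its performance changes with its parameters. The basic estimates, REINFORCE (Williams, 1992) and GPOMDP (Baxter and Bartlett, 2001), need no model of the environment and no access to its state. Their variance, however, grows with the time over which an action is credited with rewards.

Greensmith et al. (2004) studied two remedies, baselines and critics, as additive control variates. They found the best observation-dependent baseline for a single sample from a POMDP. For fully observed processes, they showed that a well-chosen critic can have much less variance than the true value function, with no added bias. These guarantees are of different kinds. A baseline preserves the mean in every environment. Their critics preserve it in the environment for which they were computed.

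This leaves open how far variance reduction can go. A learner seldom knows that it observes the whole state, but it may know that little is hidden, or have a bound on the number of states. Such knowledge creates control variates other than baselines. One might expect them to be nearly as useful as a critic when the bound is nearly right.

Earlier optimality results treat two extremes. Huang and Jiang (2020) give Cramér–Rao bounds for fully observed processes on trees and acyclic graphs. On trees their bound is attained by a doubly robust estimate, which extends that of Cheng et al. (2019) and is a generalized baseline in our terminology. Kallus and Uehara (2020) give efficiency bounds for the Markov model and for the model in which transitions depend arbitrarily on the history. Representing the latter can take a number of hidden states exponential in the horizon. For value estimation, Grünewälder and Obermayer (2011) and Cheikhi and Russo (2023) study the benefit of the Markov property. Hu and Wager (2023) show that hidden state slows off-policy evaluation.

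We solve the problem between these extremes for finite-horizon episodes with freely varying transitions at each time (Theorem 1). To first order, the useful control variates are generalized baselines and bootstrapping terms. Bootstrapping is available exactly where the state budget equals the rank of the true process. One spare state removes it as completely as an unlimited number would. In particular, if the true process is fully observed, the optimal rule bootstraps fully at observations known to identify the state, and nowhere else (Corollary 2).

We then turn to the setting of Greensmith et al., a single path of a time-homogeneous ergodic POMDP. Here a spare state cannot be provided at every time. Nevertheless, for fixed discount factor and mixing time, $O(\ln k)$ spare states bring the asymptotic lower bound within any fixed distance of the best baseline (Theorem 8). Allowing one hidden bit already forces the variance to grow as $1/(1-\beta)$ in the discount factor $\beta$, provided the transitions contribute noise to the return (Theorem 9).

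We use several classical tools. These are covariance bounds for unbiased estimates (Barankin, 1949), U-statistics (Halmos, 1946; Hoeffding, 1948), and linear realizations of stochastic processes (Carlyle and Paz, 1971; Jaeger, 2000). Lemma 5 is related to descriptions of tangent spaces and cones of tensor trains (Holtz et al., 2012; Kutschan, 2018). The entropy argument in Appendix A follows an idea of Sharan et al. (2018).

## 2. Overview of Paper

Section 3 defines the model, the estimates and generalized baselines. Section 4 finds the least variance for independent episodes, and extends the lower bound to estimates with small bias. Section 5 treats a single sample path. One technical bound is deferred to Appendix A.

## 3. Background

### 3.1 System Model

What the learner can see is described by a finite directed multigraph. Its nodes are the observations. Each edge $e$ carries an action and a reward $r(e)$, with $|r(e)|\le\mathbf R$. Parallel edges may carry other visible information. We write $e^+$ for the head of $e$, and $E(y,u)$ for the set of edges that leave $y$ with action $u$. This set is nonempty unless $y$ is terminal.

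A POMDP places finitely many states behind each node, and assigns a nonnegative matrix $M_e$ to each edge. The entry $M_e(i,j)$ is the probability that state $i$, given the action of $e$, produces the edge $e$ and the next state $j$. Thus

$$\sum_{e\in E(y,u)}M_e\mathbf 1=\mathbf 1. \tag{1}$$

An MDP has one state behind each node. The POMDPs of Greensmith et al. take this form when the state is defined to include the current observation.

At time $t$ the state is $X_t$, the node is $Y_t$, the action is $U_t$ and the edge is $e_t$. Only the edges are seen. Actions follow a known policy $\mu_u(y,\theta)>0$, with $\theta\in\mathbb R^K$ fixed. Put

$$r_t=r(e_t),\qquad g_t=\nabla\ln\mu_{U_t}(Y_t),\qquad \|g_t\|\le\mathbf B .$$

For a path $a$, let $\mu(a)$ be the product of its action probabilities. The variance of a vector is the trace of its covariance matrix, and a prime on a vector denotes transposition.

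### 3.2 Gradient Estimates

**Episodes.** Here the graph is acyclic, with one source and one sink, each having a single state. Any finite-horizon problem has this form if time is included in the node and the first step draws the initial state. An episode $w=e_0e_1\cdots$ has probability

$$P(w)=\mu(w)p(w),\qquad p(w)=M_{e_0}M_{e_1}\cdots .$$

Let $\eta$ be the expected total reward. The REINFORCE estimate

$$\xi=\sum_t z_tr_t,\qquad z_t=\sum_{s\le t}g_s,$$

has mean $\nabla\eta$.

**A single path.** Here there is no terminal node. We assume that $\{X_t\}$ is ergodic, meaning irreducible and aperiodic, and is stationary. Its mixing time $\tau$ is the first $t\ge1$ at which any two rows of the $t$-step transition matrix are within $1/e$ in total variation. At time $t$ their distance is then at most $e^{-\lfloor t/\tau\rfloor}$. For $0\le\beta<1$, the GPOMDP estimate is

$$\Delta_T=\frac1T\sum_{0\le s\le t<T}\beta^{t-s}g_sr_t .$$

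Its mean tends to $\nabla_\beta\eta=\sum_{j\ge0}\beta^j\,\mathbb E[g_0r_j]$. As $\beta\to1$, this tends to the gradient of the average reward (Baxter and Bartlett, 2001).

### 3.3 Variance Reduction

Let $\mathcal O_t$ be the observed history just before $U_t$ is chosen.

**Definition 1.** *A* generalized baseline*, or simply a* baseline*, is a scalar or vector statistic $\sum_t b_t(U_t)$, where each function $b_t$ is determined by $\mathcal O_t$ and satisfies $\sum_u\mu_u(Y_t)b_t(u)=0$.*

A baseline has mean zero in every POMDP. Those of Greensmith et al. have $b_t(U_t)$ equal to $g_t$ times a function of $Y_t$.

The best baseline for a statistic $\xi$ is

$$\sum_t\big(\mathbb E[\xi\mid\mathcal O_t,U_t]-\mathbb E[\xi\mid\mathcal O_t]\big). \tag{2}$$

Indeed, the remaining martingale increments, $\mathbb E[\xi\mid\mathcal O_{t+1}]-\mathbb E[\xi\mid\mathcal O_t,U_t]$, are orthogonal to every baseline. This is the construction behind the doubly robust estimates cited above.

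## 4. Independent Episodes

Fix a *budget* $k_y\ge1$ for each node, equal to $1$ at the source and the sink. Let $\mathcal P$ be the class of POMDPs with at most $k_y$ states behind each $y$. An estimate from $n$ independent episodes is *unbiased* if its mean is $\nabla\eta$ for every member of $\mathcal P$. We allow it to be tuned to the member at which its variance is measured.

### 4.1 The Least Variance

An episode through $y$ splits as $w=ab$, where the past $a$ ends at $y$ and the future $b$ starts there.

**Definition 2.** *Let $H_y$ be the matrix with entries $p(ab)$, and let $\rho_y$ be its rank, so that $\rho_y\le k_y$. The node $y$ is* tight *if $\rho_y=k_y$.*

**Definition 3.** *A* critic term *at $y$ equals $\varphi(a)\psi(b)$ on episodes through $y$, and zero on other episodes, where*

$$\sum_a\varphi(a)\mu(a)p(ab)=0\ \text{ for all }b,\qquad \sum_b p(ab)\mu(b)\psi(b)=0\ \text{ for all }a. \tag{3}$$

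Thus $\varphi$ has mean zero given the future, and $\psi$ has mean zero given the past. In an MDP, an example is the centered eligibility trace at $y$ times the difference between the subsequent return and the value of $y$. Subtracting it replaces a return by a value, as a critic does. The source and the sink are always tight, and their critic terms are zero.

Let $\mathcal N$ be the span of the constants, the scalar baselines, and the critic terms at tight nodes. Define

$$\sigma^2=\min_{c\in\mathcal N^K}\mathbb E\|\xi-c\|^2 .$$

**Theorem 1.** *Fix the acyclic graph, the policy and the budget.*

*(a) At every POMDP in $\mathcal P$, for every $n\ge1$, every unbiased estimate $\Delta$ satisfies $n\,\mathrm{Var}(\Delta)\ge\sigma^2$.*

*(b) There is a sequence of unbiased estimates, depending only on the graph, the policy and the budget, for which $n\,\mathrm{Var}(\Delta)\to\sigma^2$ at every POMDP in $\mathcal P$.*

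*(c) If $k_y>\rho_y$ at every interior node, then REINFORCE with the baseline (2), averaged over the episodes, has the least variance among all unbiased estimates, for every $n$.*

Part (c) follows from (a), since $\mathcal N$ is then spanned by constants and baselines. We give two consequences before proving (a) and (b).

**Corollary 2.** *Suppose the true process is an MDP, with value functions $V$ and $Q$. Let $d(y)$ be the probability of visiting $y$. Let $s(t)$ be the last time $s\le t$ with $k_{Y_s}=1$, and put*

$$\tilde z_t=\nabla\ln d(Y_{s(t)})+\sum_{j=s(t)}^t g_j,$$

$$\delta_t=r_t+V(Y_{t+1})-Q(Y_t,U_t),\qquad \omega_t=\nabla V(Y_{t+1})-\nabla Q(Y_t,U_t).$$

*Then $\sigma^2=\mathbb E\sum_t\|\tilde z_t\delta_t+\omega_t\|^2$.*

**Proof.** A visited node has rank one, so it is tight exactly when $k_y=1$. Subtracting the mean and the baseline (2) from $\xi$ leaves $\sum_t(z_t\delta_t+\omega_t)$.

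Group the terms of $\sum_t(z_t-\tilde z_t)\delta_t$ by the node $y=Y_{s(t)}$. The trace on arrival at $y$ has conditional mean $\nabla\ln d(y)$, and the $\delta_t$ are martingale differences. So each group is a vector of critic terms at $y$.

What remains is $\sum_t(\tilde z_t\delta_t+\omega_t)$. Its terms have mean zero given $(\mathcal O_t,U_t)$, so it is orthogonal to constants and baselines. At a tight node it splits into a function of the past plus a function of the future. By (3), it is orthogonal to the critic terms there. It is therefore the residual that defines $\sigma^2$. ■

**Example 1.** *Take nodes $0,\dots,N$ in a line, and two equally likely actions with $g_t=\pm1$. Rewards are independent fair signs. The first edge displays a uniformly random label in $\{1,\dots,k\}$, and every later edge repeats it. Each interior node has $k$ states and rank $k$.*

*With budget $k$, each $z_{t-1}r_t$ is a critic term at a tight node. The residual is $\sum_tg_tr_t$, so $\sigma^2=N$. With budget $k+1$ only baselines are available, and $\xi$ is orthogonal to all of them. Then $\sigma^2=N(N+1)/2$. For every $k$, one spare state per node can thus cost a factor proportional to the horizon.*

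### 4.2 The Lower Bound

We perturb the true process by sending a little weight through the spare states along one chosen path. Each perturbation respects the budget. Their sum need not, but unbiasedness imposes a linear condition on each, and these conditions can be added.

First delete the nodes that are never visited, together with their edges. This only shrinks the class, and leaves the other ranks unchanged. Baselines and critic terms on the smaller graph extend by zero to the original one. So we may assume that every node is visited with positive probability.

A *signed model* consists of dimensions at most $k_y$, real matrices $M_e$, and nonzero vectors $v_y$, equal to $1$ at the source and the sink, such that

$$\sum_{e\in E(y,u)}M_ev_{e^+}=v_y . \tag{4}$$

It defines a function $\tilde p(w)=M_{e_0}M_{e_1}\cdots$.

**Lemma 3.** *If $\Delta$ is unbiased, then every signed model satisfies*

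$$\sum_{w_1,\dots,w_n}\Delta(w_1,\dots,w_n)\prod_{l=1}^n\mu(w_l)\tilde p(w_l)=\sum_w\xi(w)\mu(w)\tilde p(w). \tag{5}$$

**Proof.** Pad with zeros up to dimension $k_y$, and change basis at each node so that $v_y=\mathbf 1$. This preserves $\tilde p$ and places the matrices in the affine space (1). Both sides of (5) are polynomials on that space. They agree on its nonempty open subset of positive matrices, so they agree everywhere. ■

**Lemma 4.** *The true $p$ has a signed model of dimensions $\rho_y$ with the following properties. Write $L(a)$ and $R(b)$ for the products of its matrices along a past $a$ and a future $b$. The matrix $L_y$ with rows $L(a)$, and the matrix $R_y$ with columns $R(b)$, both have rank $\rho_y$. Also $v_y=\sum_bR(b)\mu(b)$.*

**Proof.** Take rank factorizations $H_y=L_yR_y$, with $L=1$ at the source and $R=1$ at the sink. Let $e$ leave $y$. The rows of $b\mapsto R(eb)$ are combinations of rows of $H_{e^+}$, so $R(eb)=M_eR(b)$ for some matrix $M_e$. Since $R_{e^+}$ has full row rank, also $L(ae)=L(a)M_e$.

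Define $v_y$ as stated. Then $L(a)v_y$ is the probability that the episode starts with $a$, divided by $\mu(a)$. Hence $v_y\ne0$, and $\sum_{e\in E(y,u)}L(ae)v_{e^+}=L(a)v_y$ for every $a$. Since $L_y$ has full column rank, (4) follows. ■

Use this model for the rest of the subsection. An *elementary direction* is specified by:

- a tight node $y$, and a path $c$ from $y$ to a nonterminal node $\bar y$, possibly empty, with no tight node after $y$;
- an action $u$ and a column vector $x\in\mathbb R^{\rho_y}$;
- row vectors $f_e$, for $e\in E(\bar y,u)$, with $\sum_ef_ev_{e^+}=0$.

It is the function

$$G_0(aceb)=L(a)\,x\,f_e\,R(b), \tag{6}$$

set to zero on episodes not of this form.

**Lemma 5.** *(i) If $G_0$ is elementary, then $p+\epsilon G_0$ has a signed model for every real $\epsilon$.*

*(ii) If a scalar function $s$ is orthogonal to $\mathcal N$, then $G=ps$ is a sum of elementary directions.*

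**Proof.** (i) If $c$ is empty, replace $M_e$ by $M_e+\epsilon xf_e$ for $e\in E(y,u)$.

Otherwise, add one coordinate at each node of $c$ after the first. These nodes are not tight, so the budget allows it. Extend their vectors $v$ by a zero. The first edge of $c$ maps the old coordinates to the new one by $\epsilon x$. Each later edge of $c$ maps the new coordinate to the next new coordinate with weight $1$. Each $e\in E(\bar y,u)$ maps the last new coordinate to the old ones by $f_e$. All other new entries are zero.

In both cases (4) holds. Because the graph is acyclic, the product along an episode is $p+\epsilon G_0$.

(ii) Put $\bar G(a)=\sum_bG(ab)\mu(b)$. Orthogonality to constants gives $\bar G(\varnothing)=0$. For a past $a$ ending at $y$, consider the baseline that equals $\mathbb 1\{\text{next action is }u\}/\mu_u(y)-1$ after $a$, and zero otherwise. Orthogonality to it gives

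$$\sum_{e\in E(y,u)}\bar G(ae)=\bar G(a). \tag{7}$$

At a tight node $y$, orthogonality to the critic terms says that

$$\text{the matrix }[G(ab)]\text{ maps the kernel of }H_y\text{ into the column space of }H_y. \tag{8}$$

At each node, choose a right inverse $\Pi_y$ of $R_y$ that sends $v_y$ to the vector $(\mu(b))_b$. This is possible by Lemma 4. Write $\Pi_y(b)$ for its rows. For a past $a$ ending at $y$, define

$$\gamma(a)=\sum_bG(ab)\Pi_y(b),\qquad \lambda(a,e)=\gamma(ae)-\gamma(a)M_e .$$

Then $\gamma(a)v_y=\bar G(a)$. In particular $\gamma(\varnothing)=0$, and $\gamma(w)=G(w)$ for a complete episode. Telescoping gives

$$G(w)=\sum_{w=aeb}\lambda(a,e)R(b). \tag{9}$$

By (4) and (7),

$$\sum_{e\in E(y,u)}\lambda(a,e)v_{e^+}=0. \tag{10}$$

Now split each past at its last tight node $y$, writing it as $ac$, where $c$ runs from $y$ to $\bar y$. We have $\lambda(ac,e)=\sum_bG(acb)Z(b)$, where

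$$Z(b)=\mathbb 1\{b=e\tilde b\}\,\Pi_{e^+}(\tilde b)-\Pi_{\bar y}(b)M_e .$$

Since $\sum_bR(b)Z(b)=M_e-M_e=0$, we have $\sum_bp(acb)Z(b)=0$ for every $a$. So the columns of $Z$, placed on the futures $cb$ and extended by zero, lie in the kernel of $H_y$.

By (8), $\lambda(ac,e)=L(a)F_{c,e}$ for a matrix $F_{c,e}$ that does not depend on $a$. By (10) and the full column rank of $L_y$,

$$\sum_{e\in E(\bar y,u)}F_{c,e}v_{e^+}=0 .$$

Grouping (9) by $y$, $c$, $u$ and the row index of $F_{c,e}$ gives elementary directions. ■

**Proof of Theorem 1(a).** Let $s$ be the vector residual that defines $\sigma^2$. Its coordinates are orthogonal to $\mathcal N$, so $\mathbb Es=0$ and $\mathbb E[\xi's]=\mathbb E\|s\|^2=\sigma^2$.

For an elementary $G_0$, put $\tilde p=p+\epsilon G_0$ in (5) and differentiate at $\epsilon=0$. The resulting identity is linear in $G_0$. By Lemma 5(ii), it also holds for $p$ times any coordinate of $s$. Summing over coordinates gives

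$$\mathbb E\Big[\Delta'\sum_{l=1}^ns(w_l)\Big]=\mathbb E[\xi's]=\sigma^2 .$$

The Cauchy–Schwarz inequality gives $\sigma^4\le\mathrm{Var}(\Delta)\,n\sigma^2$. ■

### 4.3 Attaining the Bound

A critic term need not have mean zero outside the process for which it was constructed. At a tight node, however, it is the leading part of an exact control variate.

**Proof of Theorem 1(b).** At an interior node $y$, choose $k_y+1$ distinct pasts $a_i$ and as many distinct futures $b_j$, whenever this is possible. The polynomial

$$\chi(P)=\det\big[P(a_ib_j)/\mu(a_ib_j)\big]_{i,j}$$

vanishes on $\mathcal P$. Average

$$\det\big[\mathbb 1\{w_i=a_ib_j\}/\mu(a_ib_j)\big]_{i,j}$$

over all ordered choices of $k_y+1$ different episodes from the sample. The rows are independent, so this U-statistic has mean $\chi(P)=0$ throughout $\mathcal P$. By Hoeffding's decomposition, it equals

$$\frac1n\sum_{l=1}^n\dot\chi_P(w_l),\qquad \dot\chi_P(w)=\frac{\partial\chi}{\partial P(w)},$$

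plus a remainder of variance $O(n^{-2})$. The remainder is orthogonal to every function of a single episode.

If $\rho_y<k_y$, all cofactors vanish, and $\dot\chi_P=0$. If $\rho_y=k_y$, each cofactor matrix, extended by zero, is the outer product of a left and a right null vector of $H_y$. Hence $\dot\chi_P$ is a critic term. These span all critic terms at $y$. To see this, border a fixed nonsingular $k_y\times k_y$ submatrix by one row and one column in all possible ways. This produces nonzero multiples of all products of a basis of the left null space with a basis of the right null space.

Let the vector $c_P$ list a basis of the scalar baselines and all the functions $\dot\chi_P$. For a coefficient matrix $\Lambda$, put

$$q_P(\Lambda)=\mathrm{Var}_P(\xi-\Lambda c_P).$$

We have shown that $\min_\Lambda q_P(\Lambda)=\sigma^2$ at every member of $\mathcal P$.

Let $\hat P$ be the empirical distribution of the first $\lceil\sqrt n\rceil$ episodes. Let $\hat\Lambda$ minimize $q_{\hat P}$ subject to $\|\Lambda\|\le n^{1/16}$. On the remaining episodes, average $\xi$ and subtract $\hat\Lambda$ times the corresponding baseline averages and U-statistics. If too few episodes remain, use plain REINFORCE. Conditioning on $\hat\Lambda$ shows that the estimate is unbiased.

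The function $q_P(\Lambda)$ is polynomial in $P$ and quadratic in $\Lambda$, and $\mathbb E\|\hat P-P\|=O(n^{-1/4})$. Therefore

$$\mathbb E\sup_{\|\Lambda\|\le n^{1/16}}|q_{\hat P}(\Lambda)-q_P(\Lambda)|=O(n^{-1/8}),$$

and $\mathbb Eq_P(\hat\Lambda)\to\sigma^2$. The remainders add $O(n^{1/8-2})$ to the variance. Hence $n\,\mathrm{Var}(\Delta)\to\sigma^2$. ■

### 4.4 Estimates with Small Bias

The perturbations above have nonnegative versions, which are also needed in Section 5.

**Definition 4.** *Take a state $i$, a path $c$ from its node to a node $\bar y$, and an action $u$. Let $\nu$ be a distribution on pairs $(e,j)$, where $e\in E(\bar y,u)$ and $j$ is a state behind $e^+$. The* detour *with probability $\epsilon$ adds one state behind the head of each edge of $c$, with these transitions.*

- *In state $i$, under the first action of $c$, the usual transition is replaced with probability $\epsilon$ by the first edge of $c$ and the first new state.*
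- *While the actions agree with $c$, the process follows $c$ through the new states.*
- *In the last new state, action $u$ draws the edge and the next state from $\nu$.*
- *Under any other action, a new state behaves as a fixed old state behind the same node.*

*If $c$ is empty, state $i$ under action $u$ draws from $\nu$ with probability $\epsilon$.*

**Corollary 6.** *Suppose the true POMDP has strictly positive matrices and exactly $\rho_y$ states behind each node. Any sequence of estimates whose bias is $o(n^{-1/2})$ uniformly over $\mathcal P$ satisfies $\liminf n\,\mathrm{Var}(\Delta)\ge\sigma^2$.*

**Proof.** The POMDP's own matrices serve in Lemma 4, with $v_y=\mathbf 1$. A detour with no tight node after its start stays within budget. It changes $p$ to $p+\epsilon G_\nu$, for a function $G_\nu$. The differences $G_\nu-G_{\tilde\nu}$ have the form (6), and they span the elementary directions.

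Pass to a subsequence on which $n\,\mathrm{Var}(\Delta)$ is bounded. Fix a detour, and put $s_0=G_\nu/p$ and $\epsilon=\alpha/\sqrt n$, with $0<\alpha<1$. The likelihood ratio $\prod_l(1+\epsilon s_0(w_l))$ differs from $1+\epsilon\sum_ls_0(w_l)$ by $O(\alpha^2)$ in $L^2$. So the mean of $\Delta$ changes by

$$\epsilon\,\mathbb E\Big[\Delta\sum_ls_0(w_l)\Big]+O(\alpha^2n^{-1/2}).$$

By hypothesis, this change is $\epsilon\,\mathbb E[\xi s_0]+o(n^{-1/2})$. Letting $n\to\infty$ and then $\alpha\to0$ gives $\mathbb E[\Delta\sum_ls_0(w_l)]\to\mathbb E[\xi s_0]$. Conclude by linearity and Cauchy–Schwarz, as in Theorem 1(a). ■

## 5. A Single Sample Path

Let the true POMDP be ergodic, with $k$ states in total. An estimate based on $e_0,\dots,e_{T-1}$ *matches GPOMDP* on a class if it has the same mean as $\Delta_T$ for every ergodic member of the class, started from stationarity. Equivalently, it is $\Delta_T$ minus a control variate valid on that class.

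### 5.1 The Best Baseline

Extend the process to all integer times. Let $\mathcal O_t$ now contain all edges before time $t$, and put $z_t=\sum_{s\le t}\beta^{t-s}g_s$. Define

$$J(i)=\sum_{j\ge0}\beta^j\,\mathbb E[r_j\mid X_0=i],$$

$$W(i)=\sum_{l\ge0}\sum_{j\ge0}\beta^j\big(\mathbb E[g_lr_{l+j}\mid X_0=i]-\mathbb E[g_0r_j]\big). \tag{11}$$

Here and below, $C$ denotes absolute constants. Since $\mathbb E[g_0\mid X_0]=0$, mixing gives $\|\mathbb E[g_0r_j\mid X_0]\|\le C\mathbf{BR}e^{-j/\tau}$. Applying mixing again bounds the $(l,j)$ term of (11) by $C\mathbf{BR}e^{-(l+j)/\tau}$. Also, the values of $r_t+\beta J(X_{t+1})$ lie in an interval of length $6\mathbf R\tau$.

Put

$$\Psi_t=\beta z_{t-1}J(X_t)+W(X_t),\qquad \Phi_t=z_tr_t+\Psi_{t+1}.$$

By the definitions of $J$ and $W$, the mean of $\Phi_t$ given the complete history through $X_t$ is $\Psi_t+\nabla_\beta\eta$.

For $m\ge1$, let $\mathcal G_t$ consist of $\mathcal O_t$ and the states $X_s$ with $s\le t$ divisible by $m$. For $m=\infty$, let $\mathcal G_t=\mathcal O_t$. Define the action and transition increments

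$$A_t=\mathbb E[\Phi_t\mid\mathcal G_t,U_t]-\mathbb E[\Phi_t\mid\mathcal G_t],\qquad D_t=\mathbb E[\Phi_t\mid\mathcal G_{t+1}]-\mathbb E[\Phi_t\mid\mathcal G_t,U_t].$$

Then $D_t=z_t\delta_t+\omega_t$, where $\delta_t$ and $\omega_t$ are the corresponding transition increments of $r_t+\beta J(X_{t+1})$ and $W(X_{t+1})$. The terms $\mathbb E[\Psi_t\mid\mathcal G_t]$ telescope, giving

$$T(\Delta_T-\nabla_\beta\eta)=\sum_{t=0}^{T-1}(A_t+D_t)+O(1). \tag{12}$$

The remainder is bounded uniformly in $T$, and all the increments are mutually orthogonal. Set

$$\sigma_m^2=\frac1m\sum_{t=0}^{m-1}\mathbb E\|D_t\|^2\quad(m<\infty),\qquad \sigma_\infty^2=\mathbb E\|D_0\|^2\quad(m=\infty).$$

**Lemma 7.** *With the best baseline, $T$ times the variance of GPOMDP tends to $\sigma_\infty^2$.*

**Proof.** Take $m=\infty$ in (12). The sum of the $D_t$ is orthogonal to the $A_t$ and to every baseline, which gives the lower bound.

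For the upper bound, subtract from each $A_t$ its conditional mean given $(Y_0,e_0,\dots,e_{t-1},U_t)$. These conditional means form a baseline. The differences are mutually orthogonal, and tend to zero in $L^2$ by stationarity and martingale convergence. ■

### 5.2 Lower Bounds

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let the true POMDP be ergodic, with $k$ states and mixing time $\tau$, and let $0<\varepsilon<1$. Suppose a sequence of estimates matches GPOMDP on all POMDPs with at most*

$$k+\left\lceil\frac{C\tau^5}{\varepsilon^2}\ln^5\!\Big(\frac{e\tau}{\varepsilon}\Big)\ln(ek)\right\rceil+\min\left\{k,\left\lceil\frac{C\tau^2}{\varepsilon(1-\beta)}\right\rceil\right\}$$

*states. Then, at the true POMDP,*

$$\liminf_{T\to\infty}T\,\mathrm{Var}(\Delta)\ \ge\ \sigma_\infty^2-\frac{\varepsilon\,\mathbf B^2\mathbf R^2}{1-\beta}.$$

No assumption is made on how well the observations reveal the state, or on how quickly the posterior distribution of the state forgets its past.

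**Theorem 9.** *Let the true POMDP be ergodic. Suppose a sequence of estimates matches GPOMDP on all POMDPs with twice as many states behind each node. Then*

$$\liminf_{T\to\infty}T\,\mathrm{Var}(\Delta)\ge\sigma_1^2 .$$

*If the true process is an MDP, then $\sigma_1^2=\sigma_\infty^2$, so a baseline attains this bound. In general, writing $J^\circ$ for the relative value function of the average reward problem,*

$$\lim_{\beta\to1}(1-\beta^2)\sigma_1^2=\mathbb E\|g_0\|^2\cdot\mathbb E\,\mathrm{Var}\big(r_0+J^\circ(X_1)\mid X_0,U_0\big). \tag{13}$$

Stationary means are rational functions of the transition probabilities. So it is enough in Theorem 9 that the means agree on some nonempty open set of POMDPs with the doubled state space. That set may contain only processes whose extra bit has little effect and is quickly forgotten.

**Example 2.** *Take one node, one state, $g_t=\pm1$, and rewards that are independent fair signs. The estimate $T^{-1}\sum_tg_tr_t$ matches GPOMDP on all one-state POMDPs and has variance $1/T$. Here $\sigma_1^2=1/(1-\beta^2)$. Requiring validity for two states raises the asymptotic variance by at least this factor.*

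Both theorems rest on the next two lemmas. For a function $f$ of the process, write $f^{(s)}$ for its shift forward by $s$ steps.

**Lemma 10.** *Consider an ergodic POMDP with $k$ states. Let $f$ be a scalar function of $(X_0,e_0,\dots,e_l,X_{l+1})$ such that*

$$\mathbb E[f\mid X_0,e_0,\dots,e_{l-1},U_l]=0 .$$

*Suppose $h(e_0,\dots,e_{T-1})$ has stationary mean zero for all ergodic POMDPs with at most $k+l$ states. Then*

$$\Big|\sum_{s=0}^{T-1}\mathbb E[hf^{(s)}]\Big|\le C_f\,(\mathbb Eh^2)^{1/2},$$

*where $C_f$ depends on $f$ and the POMDP, but not on $h$ or $T$. For $l=0$, only POMDPs on the same state space are needed.*

**Proof.** Fix an event

$$\mathcal E=\{X_0=i,\ e_0\cdots e_{l-1}=c,\ U_l=u\}$$

of positive probability. Let $\nu_0$ be the conditional law of $(e_l,X_{l+1})$ given $\mathcal E$. On $\mathcal E$, the function $f$ depends only on this pair, and has $\nu_0$-mean zero. So $\nu_1=(1+\alpha f)\nu_0$ is a distribution for small $\alpha>0$.

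Add the detour determined by $(i,c,u)$, with exit law $\nu_0$ or $\nu_1$. For $0<\epsilon<1$ the result is ergodic, with $k+l$ states. The mean of $h$ is therefore zero.

The state transition matrix has the form $P_0+\epsilon P_1$, where $P_0$ has one recurrent class and that class is aperiodic. The stationary row vector thus has derivative $\sum_{j\ge0}\pi'P_1P_0^j$ at zero, where $\pi$ is the original stationary distribution. Together with the product rule, this expresses the derivative of the mean of $h$ as a convergent sum over times $s<T$. The term for $s$ is the effect of entering the detour at time $s$ alone.

Subtract the derivatives for the two exit laws. Everything cancels unless the detour is completed with action $u$, which has weight $\pi_i\mu(c)\mu_u(\bar y)>0$. On that event, the path before $s$ has its usual law given $X_s=i$. It then follows $c$, exits according to the chosen law, and continues with the original dynamics. By the Markov property, the difference for time $s$ is this weight times

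$$\alpha\,\mathbb E\big[hf^{(s)}\mid\mathcal E\text{ occurs at time }s\big].$$

Both derivatives are zero. Hence $\sum_{s<T}\mathbb E[h\,(f\mathbb 1_{\mathcal E})^{(s)}]=0$. Summing over $\mathcal E$ gives

$$\sum_{s<T}\mathbb E[hf^{(s)}]=0 .$$

It remains to bound the terms with $s<0$. For $s\le-l-1$, the variables $h$ and $f^{(s)}$ are independent given $X_0$. Since $\mathbb Ef=0$ and the chain is finite and ergodic, $\max_i|\mathbb E[f^{(s)}\mid X_0=i]|$ decays geometrically in $|s|$. Each of the other $l$ terms is at most $\max|f|\cdot\mathbb E|h|$ in absolute value. ■

**Lemma 11.** *Let $m\ge1$ be finite, and let a sequence of estimates match GPOMDP on all POMDPs with at most $k^*$ states.*

*(a) If $k^*\ge2k+m-1$, then $\liminf T\,\mathrm{Var}(\Delta)\ge\sigma_m^2$. For $m=1$, only POMDPs with the doubled state space are needed.*

*(b) If $k^*\ge k+m-1$, then*

$$\liminf T\,\mathrm{Var}(\Delta)\ge\sigma_m^2-\frac{36\,\mathbf B^2\mathbf R^2\tau^2}{m(1-\beta)^2}.$$

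**Proof.** Pass to a subsequence on which $T\,\mathrm{Var}(\Delta)$ is bounded. Then $h=\Delta-\Delta_T$ tends to zero in $L^2$. For $0\le t<m$, put

$$\hat D_t=D_t-\beta^{t+1}z_{-1}\delta_t .$$

By the Markov property at time $0$, both $\hat D_t$ and $\delta_t$ are functions of $(X_0,e_0,\dots,e_t,X_{t+1})$. They satisfy the condition of Lemma 10 with $l=t$.

Let $F_t=D_t$ in case (a), and $F_t=\hat D_t$ in case (b). Define

$$S=\frac1m\sum_{s=0}^{T-1}\sum_{t=0}^{m-1}F_t^{(s)} .$$

We claim that $\mathbb E[h'S]\to0$. In case (b), this is Lemma 10 applied to each coordinate.

In case (a), treat one coordinate at a time, so that $g_t$ and $z_t$ are scalars. Attach to the state a bit $b_t\in\{-1,1\}$ that does not affect the original process. After step $t$, draw $b_{t+1}$ with mean

$$\beta b_t+\kappa g_t,\qquad \kappa=\frac{1-\beta}{2\mathbf B}.$$

This mean lies strictly between $-1$ and $1$. The extended POMDP is therefore ergodic, has $2k$ states, and gives the edges their original law. Moreover,

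$$\mathbb E[b_0\mid\text{the whole original process}]=\kappa z_{-1}. \tag{14}$$

Apply Lemma 10 to the extended POMDP, with $f=\hat D_t+\beta^{t+1}b_0\delta_t/\kappa$. Its condition holds because, given $X_0$, the bit $b_0$ is independent of the future of the original process. By (14), $\mathbb E[hf^{(s)}]=\mathbb E[hD_t^{(s)}]$. This proves the claim.

Since $\mathbb ES=0$, expanding $\mathbb E\|\sqrt T(\Delta-\mathbb E\Delta)-S/\sqrt T\|^2\ge0$ now gives

$$T\,\mathrm{Var}(\Delta)\ge2\,\mathbb E[\Delta_T'S]-\frac1T\mathbb E\|S\|^2+o(1). \tag{15}$$

Write $S=m^{-1}\sum_{j=0}^{m-1}S_j$, where $S_j$ collects the shifts $s\equiv j\pmod m$. The main term of (15) is concave in $S$. It is thus at least the average of its values at the $S_j$.

For each $j$, use (12) with the states revealed at times congruent to $j$. In that filtration, each summand of $S_j$ has mean zero given the history and the current action. By orthogonality, the value at $S_j$ tends to

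$$\frac1m\sum_{t=0}^{m-1}\big(2\,\mathbb E[D_t'F_t]-\mathbb E\|F_t\|^2\big)=\sigma_m^2-\frac1m\sum_{t=0}^{m-1}\mathbb E\|D_t-F_t\|^2 .$$

The last sum is zero in case (a). In case (b), bound it using $|\delta_t|\le6\mathbf R\tau$ and $\mathbb E\|z_{-1}\|^2=\mathbb E\|g_0\|^2/(1-\beta^2)$. ■

Revealing the state every $m$ steps supplies at most $(\ln k)/m$ nats of information per step. The next lemma, proved in Appendix A, shows that so little information is of little use to a baseline.

**Lemma 12.** *If $0<\varepsilon<1$ and $m\ge C\varepsilon^{-2}\tau^5\ln^5(e\tau/\varepsilon)\ln(ek)$, then*

$$0\le\sigma_\infty^2-\sigma_m^2\le\frac{\varepsilon\,\mathbf B^2\mathbf R^2}{2(1-\beta)}.$$

**Proof of Theorem 8.** Write the number of states in the theorem as $k+m_1+\min\{k,m_2\}$.

If the minimum is $k$, apply Lemmas 11(a) and 12 with $m=m_1$. Otherwise apply Lemmas 11(b) and 12 with $m=m_1+m_2$. For $C\ge72$, the extra loss in Lemma 11(b) is at most $\varepsilon\mathbf B^2\mathbf R^2/(2(1-\beta))$. ■

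**Proof of Theorem 9.** The bound is Lemma 11(a) with $m=1$. In an MDP, revealing states adds no information, so $\sigma_1^2=\sigma_\infty^2$.

For (13), recall that $\sigma_1^2=\mathbb E\|z_0\delta_0+\omega_0\|^2$. Both $\delta_0$ and $\omega_0$ are bounded uniformly in $\beta$. Up to an additive constant, $J\to J^\circ$ as $\beta\to1$. Hence $\mathbb E\delta_0^2$ tends to the second factor in (13).

Fix $\ell$. The trace $z_0$ differs from $\beta^\ell z_{-\ell}$ by at most $\ell\mathbf B$, and $(1-\beta^2)\mathbb E\|z_{-\ell}\|^2=\mathbb E\|g_0\|^2$. Given the complete history through $X_{1-\ell}$, the mean of $\delta_0^2$ is within $C\mathbf R^2\tau^2e^{-\ell/\tau}$ of $\mathbb E\delta_0^2$. Letting $\beta\to1$ and then $\ell\to\infty$ gives (13). ■

## 6. Conclusions

For finite-horizon episodes, we have found the least asymptotic variance of an unbiased gradient estimate, for every budget of hidden states and at every POMDP within it. Baselines remove the noise due to the actions. Any further reduction comes from critic terms, and these are available only where the budget equals the rank of the process. On a single path, with discount factor and mixing time fixed, an uncertainty of order $\ln k$ in the number of states already makes baselines nearly optimal.

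The results have limits. The estimate in Theorem 1(b) establishes attainability, but is not computationally efficient. The lower bounds do not cover estimates whose bias is comparable to their standard deviation, such as those based on selecting a model. Those can do better at particular POMDPs.

For a single path, our bounds are asymptotic and require the means to match exactly. We have not determined whether the term $\ln k$ in Theorem 8 is necessary, nor the exact least variance when there are fewer spare states.

## Appendix A. Proof of Lemma 12

Write $A_t$ for the action increments at the given $m$, and $A_t^\infty$ for those at $m=\infty$. Let $\langle\cdot\rangle$ denote expectation averaged over $0\le t<m$.

**Reduction to prediction errors.** Given $\mathcal O_t$, the action $U_t$ is independent of $\mathcal G_t$. Hence $A_t^\infty=\mathbb E[A_t\mid\mathcal O_t,U_t]$. Both versions of (12) give the same limit for $T\,\mathrm{Var}(\Delta_T)$, so

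$$\sigma_\infty^2-\sigma_m^2=\big\langle\|A_t\|^2-\|A_t^\infty\|^2\big\rangle=\big\langle\|A_t-A_t^\infty\|^2\big\rangle .$$

Define

$$\Gamma_t\zeta=\mathbb E[\zeta\mid\mathcal G_t,U_t]-\mathbb E[\zeta\mid\mathcal O_t,U_t].$$

The difference $A_t-A_t^\infty$ is $\Gamma_t\Phi_t$ minus its conditional mean given $\mathcal G_t$. With $\alpha_t=\Gamma_t(r_t+\beta J(X_{t+1}))$, it follows that

$$\sigma_\infty^2-\sigma_m^2\le2\big\langle\|z_t\|^2\alpha_t^2\big\rangle+2\big\langle\|\Gamma_tW(X_{t+1})\|^2\big\rangle. \tag{16}$$

**The information bound.** Let $I_t=I(e_t;\mathcal G_t\mid\mathcal O_t)$ be the conditional mutual information. It has period $m$. By the chain rule and the Markov property,

$$\sum_{t=0}^{m-1}I_t=I(e_0,\dots,e_{m-1};X_0\mid\mathcal O_0)\le\ln k .$$

Since $U_t$ is a function of $e_t$ and $\mathcal G_t\subseteq\mathcal G_{t+j}$, the chain rule also gives

$$I(e_t,\dots,e_{t+\ell-1};\mathcal G_t\mid\mathcal O_t,U_t)\le\sum_{j=0}^{\ell-1}I_{t+j}.$$

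Let $\zeta_t$ be a function of these $\ell$ edges, with norm at most $Z$. Pinsker's inequality, $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$, yields

$$\big\langle\|\Gamma_t\zeta_t\|^2\big\rangle\le\frac{2Z^2\ell\ln k}{m}. \tag{17}$$

**Truncation.** Take an integer $\ell\ge\tau$, and put

$$\vartheta^2=\frac{\ell^5\ln k}{m}+\tau^4e^{-2\ell/\tau}.$$

We have $\alpha_t=\Gamma_t\sum_{j\ge0}\beta^jr_{t+j}$. Apply (17) to the first $\ell$ terms, with $Z=\ell\mathbf R$. The operator $\Gamma_t$ annihilates constants, so by mixing the other terms contribute at most $C\mathbf R\tau e^{-\ell/\tau}$. Thus

$$\langle\alpha_t^2\rangle\le C\mathbf R^2\vartheta^2/\tau^2 .$$

In (11), the terms with $l\ge\ell$ or $j\ge\ell$ contribute at most $C\mathbf{BR}\tau^2e^{-\ell/\tau}$. Under $\Gamma_t$, the other terms may be replaced by

$$\sum_{l,j<\ell}\beta^jg_{t+1+l}\,r_{t+1+l+j}.$$

This is a function of $e_t,\dots,e_{t+2\ell-1}$, with norm at most $\ell^2\mathbf{BR}$. By (17),

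$$\big\langle\|\Gamma_tW(X_{t+1})\|^2\big\rangle\le C\mathbf B^2\mathbf R^2\vartheta^2 .$$

**The trace.** Expand $\|\beta z_{t-1}+g_t\|^4$. The term linear in $g_t$ has mean zero, and $\mathbb E\|z_{t-1}\|^2\le\mathbf B^2/(1-\beta)$. Hence

$$\mathbb E\|z_t\|^4\le\beta^4\,\mathbb E\|z_{t-1}\|^4+\frac{11\mathbf B^4}{1-\beta}.$$

By stationarity, $\mathbb E\|z_t\|^4\le11\mathbf B^4/(1-\beta)^2$. Since $|\alpha_t|\le6\mathbf R\tau$, Cauchy–Schwarz gives

$$\big\langle\|z_t\|^2\alpha_t^2\big\rangle\le\frac{C\mathbf B^2}{1-\beta}\,\mathbf R\tau\,\langle\alpha_t^2\rangle^{1/2}\le\frac{C\mathbf B^2\mathbf R^2\vartheta}{1-\beta}.$$

For $\vartheta\le1$, the right side of (16) is therefore at most $C\mathbf B^2\mathbf R^2\vartheta/(1-\beta)$.

Choose $\ell=\lceil C_1\tau\ln(e\tau/\varepsilon)\rceil$, with $C_1$ a large absolute constant. If the constant in the hypothesis on $m$ is then large enough, $\vartheta$ is at most any prescribed absolute multiple of $\varepsilon$. This proves the lemma. ■
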